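# Closedness Conditions for Stable Augmented Conjugate Duality without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ and $Y$ be Banach spaces and let $\phi:X\times Y\to\mathbb R\cup\{+\infty\}$ be norm lower semi-continuous, with $\phi(\cdot,0)$ proper. For convex $\phi$, Burachik, Jeyakumar and Wu proved that conjugate duality holds under all linear perturbations if and only if the projection of $\operatorname{Epi}\phi^*$ on $X'\times\mathbb R$ is weak* closed. We extend their theorem to nonconvex functions by means of the augmented dual problem, which is equivalent to the conjugate dual when $\phi$ is convex and the augmenting function is the norm. We assume that $\phi$ has a continuous affine minorant after augmentation.

If $X$ has the Radon–Nikodým property and $\phi$ is supercoercive in $x$ or convex at infinity, then weak* closedness of the corresponding set remains necessary and sufficient for stable duality. This result and the convex theorem are cases of one characterization, valid in all Banach spaces. The Radon–Nikodým property cannot be weakened: every space without it carries a counterexample with bounded domain. In spaces with the property, we also show that a finite and attained dual value on an open set of linear perturbations rules out a duality gap on that set. Further results concern ordinary conjugate duality, exact penalization and convex Lipschitz perturbations.

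**Keywords:** stable duality, closedness conditions, nonconvex programming, augmented Lagrangians, Radon–Nikodým property.

**AMS (2020) Subject Classification:** 90C26, 90C46, 49N15, 46B22.

## 1 Introduction

Consider the problem of minimizing $f(x)=\phi(x,0)$ over a Banach space $X$, where $\phi:X\times Y\to\mathbb R\cup\{+\infty\}$ and $Y$ is a Banach space of parameters. The problem has *stable conjugate duality* if

$$\inf_{x\in X}\{\phi(x,0)+x^*(x)\}=\max_{v\in Y'}\{-\phi^*(-x^*,v)\},\qquad\forall x^*\in X'.\tag{1.1}$$

When $\phi$ is convex and lower semi-continuous and $f$ is proper, Burachik, Jeyakumar and Wu [3, Theorem 3.1] showed that (1.1) is equivalent to weak* closedness of $\operatorname{Epi}\phi^*+(\{0\}\times Y'\times\mathbb R_+)$. For nonconvex $\phi$ this equivalence fails already in the plane (Example 3.1). The usual dual problem in that case is the augmented one [19, Section 11.K]. One puts $\phi_r(x,y)=\phi(x,y)+r\omega(y)$, where for instance $\omega=\|\cdot\|$ or $\omega=\|\cdot\|^2$, and stable duality becomes

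$$\inf_{x\in X}\{\phi(x,0)+x^*(x)\}=\max_{v\in Y',\,r\ge0}\{-\phi_r^*(-x^*,v)\},\qquad\forall x^*\in X'.\tag{1.2}$$

We ask whether (1.2) is equivalent to the condition

$$\bigcup_{r\ge0}\operatorname{Epi}\phi_r^*+(\{0\}\times Y'\times\mathbb R_+)\ \text{ is weak* closed.}\tag{1.3}$$

For convex $\phi$ and $\omega=\|\cdot\|$, this equivalence is exactly the theorem of [3].

That theorem has been carried over to locally convex spaces and to many dual schemes (see [2, 16]). Its proof rests on the Moreau–Rockafellar formula, which identifies $\operatorname{Epi}f^*$ with the closure of the projection of $\operatorname{Epi}\phi^*$. In the nonconvex theory of Dinh, López and Volle [8], the formula is secured by the hypothesis $f^{**}=\phi^{**}(\cdot,0)$. Dinh, Goberna, López and Volle [7] characterize stable duality for arbitrary functions by formulas for $\varepsilon$-minimizers and $\varepsilon$-subdifferentials of the primal objective. Ernst and Volle [14] characterize zero duality gap with primal attainment by a notion of convex closedness.

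For augmented duals, the known necessary and sufficient conditions involve lower semi-continuity or supportability of the primal value function [11, 15, 20]. The usual sufficient conditions for a zero gap in infinite dimensions use weak lower semi-continuity and weak compactness of level sets (see, e.g., [4]). A dual solution is known to give an augmented Lagrange multiplier once the gap is known to be zero [10, Proposition 1]. Condition (1.3), in contrast, involves only the dual problems, and these see only the closed convex hulls of the functions $\phi_r$. Moreover, the Moreau–Rockafellar formula is false for the set in (1.3), even in Hilbert space and for $\phi$ with bounded domain (Example 3.3).

Our aim is to show that closedness nevertheless characterizes stable duality for large classes of nonconvex functions. We assume throughout that $\phi$ is norm lower semi-continuous, that $f$ is proper, and that some $\phi_r$ has a continuous affine minorant. Theorem 3.1 states that (1.2) is equivalent to (1.3) together with a condition at infinity and a dentability condition. Both extra conditions hold automatically in each of the following cases:

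- $\phi$ is convex;
- $X$ has the Radon–Nikodým property, and $\phi$ is supercoercive in $x$ or convex at infinity;
- $\phi(x,y)=+\infty$ for all $x$ outside a weakly compact convex set.

The proof replaces the Moreau–Rockafellar formula by a Baire category argument and Stegall's variational principle. The same argument shows that, under the Radon–Nikodým property, a finite and attained dual value on an open set of perturbations forces a zero gap there (Theorem 3.2). We deduce criteria for (1.1) and for exact penalization. In Section 4 we show that the equivalence of (1.2) and (1.3), for all $\phi$ with bounded domain, characterizes the Radon–Nikodým property. We also show that both extra conditions disappear, in every Banach space, when convex Lipschitz perturbations take the place of linear ones.

## 2 Preliminaries: Epigraphs of Augmented Conjugates

All spaces are real. For subsets of $X'\times\mathbb R$, $\operatorname{cl}$ denotes the weak* closure. Other topological notions refer to the norm unless stated otherwise. We fix an **augmenting function**, by which we mean a continuous function $\omega:Y\to[0,+\infty)$ such that $\omega(0)=0$ and such that $\omega(y_k)\to0$ implies $y_k\to0$.

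We call $\phi:X\times Y\to\mathbb R\cup\{+\infty\}$ **admissible** if it is lower semi-continuous, $f=\phi(\cdot,0)$ is proper, and some $\phi_r$ with $r\ge0$ has a continuous affine minorant. The functions in [3, Theorem 3.1] are admissible. For admissible $\phi$, define

$$E_r=\{(u,\alpha)\in X'\times\mathbb R\mid\phi_r^*(u,v)\le\alpha\text{ for some }v\in Y'\},\qquad E=\bigcup_{r\ge0}E_r.$$

Up to the order of the coordinates, the set in (1.3) is $E\times Y'$. So (1.3) says that $E$ is weak* closed. The sets $E_r$ increase with $r$, and $\emptyset\ne E\subset\operatorname{Epi}f^*$. Since $\phi_r^*(u,v)$ is jointly convex in $(u,v,r)$,

$$(1-t)E_r+tE_s\subset E_{(1-t)r+ts},\qquad 0<t<1.\tag{2.1}$$

In particular, $E$ is convex. The **relaxed objective** is

$$g(x)=\sup\{u(x)-\alpha\mid(u,\alpha)\in E\}=\sup_{r\ge0}\phi_r^{**}(x,0).$$

It is proper, convex and lower semi-continuous, and $g\le f^{**}\le f$.

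Let $\operatorname{Lip}_0(X)$ be the Banach space of Lipschitz functions on $X$ vanishing at $0$, normed by the Lipschitz constant. It contains $X'$ as a closed subspace. For $h\in\operatorname{Lip}_0(X)$, $v\in Y'$ and $r\ge0$, put

$$L(h,v,r)=\inf_{x,y}\{\phi_r(x,y)+h(x)-v(y)\}.$$

Thus $L(x^*,v,r)=-\phi_r^*(-x^*,v)$. The **primal** and **dual values** are

$$p(h)=\inf_X(f+h),\qquad d(h)=\sup_{v\in Y',\,r\ge0}L(h,v,r).$$

Both functions are concave, and $d\le p<+\infty$. We shall use the standard fact that such a function, if bounded below on some ball, is continuous on the interior of the set where it is finite.

**Lemma 2.1** *Let $\phi$ be admissible.*

*(a) Equality (1.2) holds if and only if $E=\operatorname{Epi}f^*$, and (1.1) holds if and only if $E_0=\operatorname{Epi}f^*$.*

*(b) We have $\operatorname{cl}E=\operatorname{Epi}g^*$. If $E$ is weak\* closed, then for each $x^*\in X'$ the supremum $d(x^*)$ is attained and equals $\inf_X(g+x^*)$.*

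*(c) If $\phi$ is convex and $\omega=\|\cdot\|$, then $E=E_0$.*

*Proof.* Since $f^*(u)\le\phi_r^*(u,v)$, part (a) follows by comparing the vertical sections of the sets over each $u\in X'$.

The set $\operatorname{cl}E$ is nonempty, convex, stable under addition of $\{0\}\times\mathbb R_+$, and contained in $\operatorname{Epi}f^*$. It is therefore the epigraph of a proper weak* lower semi-continuous convex function. The conjugate of this function on $X$ is $g$, so the biconjugation theorem gives $\operatorname{cl}E=\operatorname{Epi}g^*$. Comparing vertical sections gives the rest of (b).

In (c), the formula for the conjugate of a sum with a continuous convex summand [22, Theorem 2.8.7] gives $\phi_r^*(u,v)=\min_{\|w\|\le r}\phi^*(u,v-w)$. Hence $E_r=E_0$. □

A **slice** of a set $S\subset X$ is a nonempty set of the form $\{x\in S\mid u(x)>\alpha\}$ with $u\in X'$. A nonempty bounded set is **dentable** if it has slices of arbitrarily small diameter. The space $X$ has the **Radon–Nikodým property** (RNP) if and only if all its nonempty bounded closed convex subsets are dentable, and it suffices to test the separable ones. Nonempty weakly compact convex sets are dentable, and reflexive spaces and separable dual spaces have the RNP. For these facts see [9].

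We use Stegall's variational principle [21] (see also [18, Section 5]) in the following form.

> Let $S$ be a nonempty bounded closed convex set whose nonempty closed convex subsets are all dentable. Let $G:S\to\mathbb R$ be lower semi-continuous and bounded below. Then, for a dense set of $x^*\in X'$, the function $G+x^*$ has a minimizer on $S$ to which every minimizing sequence converges.

The next two lemmas are forms of known results, due to Collier [5] and to Šmulyan and Asplund–Rockafellar [1], respectively. We prove the versions that we need.

**Lemma 2.2** *Let $G:X\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semi-continuous, and let $e(x^*)=\inf_X(G+x^*)$. Let $x_0^*\in X'$ and let $\lambda>e(x_0^*)$ be real. Suppose that $S=\{x\mid G(x)+x_0^*(x)\le\lambda\}$ is bounded and that its nonempty closed convex subsets are dentable. Then $e$ is finite and Lipschitz on an open ball $U$ centered at $x_0^*$, and Fréchet differentiable on a dense subset of $U$.*

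*Proof.* We may assume that $x_0^*=0$. Choose $x_1$ with $\gamma:=\lambda-G(x_1)>0$, and choose $R>\operatorname{diam}S$. Then

$$G(x)-G(x_1)\ge\frac{\gamma}{R}\|x-x_1\|,\qquad x\notin S.$$

This is clear if $\|x-x_1\|\le R$. Otherwise it follows from convexity, because the point of $[x_1,x]$ at distance $R$ from $x_1$ lies outside $S$. Hence $e(x^*)=\inf_S(G+x^*)$ on $U=\{x^*\mid\|x^*\|<\gamma/R\}$. As $S$ is bounded and $G$ has a continuous affine minorant, $e$ is finite and Lipschitz on $U$.

Let $x^*\in U$ be one of the functionals given by Stegall's principle, with minimizer $\bar x$. For each $\varepsilon>0$ there is $\beta>0$ such that $G(x)+x^*(x)\ge e(x^*)+\beta$ whenever $x\in S$ and $\|x-\bar x\|>\varepsilon$. Let $R\|u\|\le\beta$ and $x^*+u\in U$. Treating the cases $\|x-\bar x\|\le\varepsilon$ and $\|x-\bar x\|>\varepsilon$ separately, we get

$$e(x^*)+u(\bar x)\ge e(x^*+u)\ge e(x^*)+u(\bar x)-\varepsilon\|u\|.$$

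So $e$ is Fréchet differentiable at $x^*$. □

**Lemma 2.3** *Let $\psi:X\to\mathbb R\cup\{+\infty\}$ be arbitrary. Suppose that $e(u)=\inf_X(\psi+u)$ is finite near $x^*\in X'$ and Fréchet differentiable at $x^*$. Then every minimizing sequence of $\psi+x^*$ converges.*

*Proof.* Let $\xi\in X''$ be the derivative and let $\varepsilon>0$. There is $t>0$ such that, for all $x\in X$ and $\|u\|\le t$,

$$\psi(x)+x^*(x)+u(x)\ge e(x^*+u)\ge e(x^*)+\xi(u)-\varepsilon t.$$

Moving $u(x)$ to the right and taking the supremum over $u$ gives

$$\psi(x)+x^*(x)-e(x^*)\ge t(\|\xi-x\|-\varepsilon).$$

Thus every minimizing sequence converges to $\xi$ in $X''$. Since $X$ is closed in $X''$, we have $\xi\in X$. □

## 3 Stable Duality without Convexity

We first show that dual attainment on an open set allows the dual value to be computed, on a smaller open set, from a single penalty function.

The primal problem with perturbation $h$ is called **well-posed** (in the sense of Levitin and Polyak) if $f+h$ has a unique minimizer $\bar x$, and $x_k\to\bar x$ whenever $y_k\to0$ and $\limsup_k[\phi(x_k,y_k)+h(x_k)]\le p(h)$.

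**Proposition 3.1** *Let $\phi$ be admissible, let $Z\subset\operatorname{Lip}_0(X)$ be closed, and let $U$ be a nonempty relatively open subset of $Z$. Suppose that $d$ is finite, attained and continuous on $U$. Then there are a nonempty relatively open set $W\subset U$ and a proper function $\psi:X\to\mathbb R\cup\{+\infty\}$ such that, for every $h\in W$:*

*(a) $d(h)=\inf_X(\psi+h)$;*

*(b) if every minimizing sequence of $\psi+h$ converges, then $p(h)=d(h)$ and the primal problem with perturbation $h$ is well-posed.*

*When $Z=X'$, the continuity of $d$ on $U$ follows from the other hypotheses.*

*Proof.* For $n\in\mathbb N$ define

$$\psi_n(x)=\inf_{y\in Y}\{\phi_n(x,y)+n\|y\|\},\qquad d_n(h)=\inf_X(\psi_n+h).$$

Each $d_n$ is upper semi-continuous, being an infimum of continuous affine functions of $h$.

Fix $h\in U$ and a dual solution $(v,r)$. As $L$ is nondecreasing in its last argument, $L(h,v,r+1)=d(h)$ as well. Choose $(x_k,y_k)$ with

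$$[\phi_r(x_k,y_k)+h(x_k)-v(y_k)]+\omega(y_k)\to d(h).$$

The bracket is at least $d(h)$, so $\omega(y_k)\to0$. It follows that

$$y_k\to0,\qquad\limsup_k\,[\phi(x_k,y_k)+h(x_k)]\le d(h).\tag{3.1}$$

Every sequence with property (3.1) satisfies

$$\limsup_k\,[\psi_n(x_k)+h(x_k)]\le d(h),\qquad\forall n\in\mathbb N.\tag{3.2}$$

Hence $d_n(h)\le d(h)$ for all $n$. On the other hand, $d_n(h)\ge L(h,v,r)=d(h)$ when $n\ge\max\{r,\|v\|\}$.

The sets $\{h\in U\mid d_n(h)\ge d(h)\}$ are therefore closed in $U$ and cover $U$. By Baire's theorem, one of them contains a nonempty relatively open set $W$. Take $\psi=\psi_n$ for that index. Then (a) holds, and $\psi$ is proper because $\psi\le f$ and $d$ is finite on $W$.

Under the hypothesis of (b), interlacing shows that all minimizing sequences of $\psi+h$ have the same limit $\bar x$. By (a) and (3.2), $x_k\to\bar x$ for every sequence with property (3.1). Such a sequence exists, so lower semi-continuity of $\phi$ gives

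$$p(h)\le\phi(\bar x,0)+h(\bar x)\le d(h)\le p(h).$$

If $x$ is any minimizer of $f+h$, then the constant sequence $(x,0)$ satisfies (3.1), whence $x=\bar x$. This proves (b).

Finally, let $Z=X'$ and do not assume continuity. The sets $\{x^*\in U\mid d_n(x^*)\ge-n\}$ are closed in $U$ and cover $U$, so one of them contains a ball. On that ball $d\ge d_n\ge-n$. Thus the concave function $d$ is continuous on $U$. □

The characterization of (1.2) involves the following two conditions.

**(C1)** $f^{**}(x_k)-g(x_k)\to0$ whenever $\|x_k\|\to\infty$ and $\sup_k g(x_k)/(1+\|x_k\|)<+\infty$.

**(C2)** Every nonempty bounded closed convex subset of $\{x\mid g(x)<f^{**}(x)\}$ is dentable.

In the main cases they can be checked without computing $g$ or $f^{**}$. We call $\phi$ **supercoercive in $x$** if for each $M>0$ there are $c\in\mathbb R$, $v\in Y'$ and $r\ge0$ such that

$$\phi_r(x,y)\ge M\|x\|+v(y)-c,\qquad\forall(x,y)\in X\times Y.\tag{3.3}$$

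This holds for every admissible $\phi$ whose domain has a bounded projection on $X$. We call $\phi$ **convex at infinity** if it has a proper lower semi-continuous convex minorant $\chi$ such that, for each $\varepsilon>0$, $\phi(x,0)\le\chi(x,0)+\varepsilon$ for all $x$ outside some bounded set.

**Lemma 3.1** *Let $\phi$ be admissible.*

*(a) If $\phi$ is convex, then (C1) and (C2) hold.*

*(b) If $\phi$ is supercoercive in $x$ or convex at infinity, then (C1) holds.*

*(c) If $X$ has the RNP, then (C2) holds.*

*(d) If $\operatorname{dom}\phi\subset K\times Y$ with $K$ weakly compact and convex, then (C1) and (C2) hold.*

*Proof.* In case (a), $g=f^{**}=f$. For (b), inequality (3.3) gives $g\ge M\|\cdot\|-c$. As $M$ is arbitrary, no sequence as in (C1) exists. If $\phi$ is convex at infinity, then $\chi(\cdot,0)\le g$, and so $g\le f^{**}\le g+\varepsilon$ outside a bounded set. Part (c) is immediate. In case (d), some $\phi_r$ is minorized by the sum of a continuous affine function and the indicator function of $K\times Y$. So $\operatorname{dom}g\subset K$, and both conditions follow. □

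We can now prove the main result.

**Theorem 3.1** ***(Stable Augmented Conjugate Duality)*** *For Banach spaces $X$, $Y$ and an admissible function $\phi$, statements (i) and (ii) are equivalent:*

(i) $\displaystyle\inf_{x\in X}\{\phi(x,0)+x^*(x)\}=\max_{v\in Y',\,r\ge0}\{-\phi_r^*(-x^*,v)\},\quad\forall x^*\in X'.$

(ii) $\bigcup_{r\ge0}\operatorname{Epi}\phi_r^*+(\{0\}\times Y'\times\mathbb R_+)$ *is weak\* closed, and (C1) and (C2) hold.*

*In particular, (i) is equivalent to the closedness alone if $X$ has the RNP and $\phi$ is supercoercive in $x$ or convex at infinity. The same is true, for arbitrary $X$, in cases (a) and (d) of Lemma 3.1.*

*Proof.* [(i) $\Longrightarrow$ (ii)]. By Lemma 2.1(a), $E=\operatorname{Epi}f^*$. Hence $E$ is weak* closed and $g=f^{**}$, which gives (C1) and (C2).

[(ii) $\Longrightarrow$ (i)]. By Lemma 2.1(b), $d(x^*)=\inf_X(g+x^*)$ and the dual supremum is attained, for every $x^*\in X'$. It remains to show that $d=p$ on $X'$. Suppose that $d(x_0^*)<\lambda<p(x_0^*)$ for some $x_0^*\in X'$ and $\lambda\in\mathbb R$. The set

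$$S=\{x\in X\mid g(x)+x_0^*(x)\le\lambda\}$$

is nonempty, closed and convex. Since $f^{**}+x_0^*\ge p(x_0^*)$, each $x\in S$ satisfies

$$f^{**}(x)-g(x)\ge p(x_0^*)-\lambda>0,\qquad g(x)\le\lambda+\|x_0^*\|\,\|x\|.$$

So $S$ is bounded by (C1), and its nonempty closed convex subsets are dentable by (C2).

Lemma 2.2 provides an open ball $U$ centered at $x_0^*$ on which $d$ is finite, Lipschitz and densely Fréchet differentiable. The concave function $p\ge d$ is then continuous on $U$ too. Shrinking $U$, we may assume that

$$d(x^*)<p(x^*),\qquad\forall x^*\in U.\tag{3.4}$$

Take $W\subset U$ and $\psi$ from Proposition 3.1, with $Z=X'$. Choose $x^*\in W$ at which $d$ is Fréchet differentiable. Since $d(u)=\inf_X(\psi+u)$ for all $u\in W$, Lemma 2.3 shows that every minimizing sequence of $\psi+x^*$ converges. Proposition 3.1(b) now gives $p(x^*)=d(x^*)$, contrary to (3.4).

The last assertions follow from Lemma 3.1. □

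**Remark 3.1** Let $\phi$ be convex and let $\omega=\|\cdot\|$. By Lemma 2.1(a) and (c), statement (i) is equivalent to (1.1), and the set in (ii) is $\operatorname{Epi}\phi^*+(\{0\}\times Y'\times\mathbb R_+)$. Thus Theorem 3.1 contains [3, Theorem 3.1], with no restriction on the Banach spaces.

For the ordinary conjugate dual of a nonconvex problem, one more condition on the dual sets is needed.

**Corollary 3.1** ***(Stable Conjugate Duality for Nonconvex Functions)*** *Let $\phi$ be admissible, have a continuous affine minorant, and satisfy (C1) and (C2). Fix any $\rho>0$. Then (1.1) holds if and only if $E_0$ is weak\* closed and $E_\rho=E_0$.*

*Proof.* If (1.1) holds, then $\operatorname{Epi}f^*=E_0\subset E_\rho\subset\operatorname{Epi}f^*$, which gives both conditions.

Conversely, let $z\in E_r$ with $r>\rho$, and put $t=\rho/r$. By (2.1), $(1-t)E_0+tz\subset E_\rho=E_0$. The affine minorant provides a point $z_0\in E_0$, and induction gives $z+(1-t)^k(z_0-z)\in E_0$ for all $k$. As $E_0$ is closed, $z\in E_0$. Hence $E=E_0$ is weak* closed. Theorem 3.1 and Lemma 2.1(a) yield $E_0=\operatorname{Epi}f^*$, which is (1.1). □

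Under the RNP the argument also has a local form, in which closedness is replaced by solvability of the dual problems.

**Theorem 3.2** ***(Dual Attainment and Zero Duality Gap)*** *Let $X$ have the RNP, let $\phi$ be admissible, and let $U\subset X'$ be nonempty and norm open. Suppose that $d(x^*)$ is finite and attained for each $x^*\in U$. Then $p=d$ on $U$. Moreover, the primal problem is well-posed for every $x^*$ in a dense $G_\delta$ subset of $U$.*

*Proof.* By Proposition 3.1, $d$ is continuous on $U$, and hence so is the concave function $p\ge d$. Apply the proposition to an arbitrary nonempty open subset of $U$, obtaining $W$ and $\psi$. Choose a closed ball in $W$, with center $x_0^*$ and radius $t>0$, on which $d$ has a lower bound $-c$. Then

$$\psi(x)+x_0^*(x)\ge t\|x\|-c,\qquad\forall x\in X.$$

The function $G=\psi^{**}$ is proper and satisfies the same inequality, so $G+x_0^*$ has bounded sublevel sets. Also $\inf_X(G+x^*)=\inf_X(\psi+x^*)=d(x^*)$ on $W$. By Lemma 2.2, $d$ is Fréchet differentiable at some point of $W$.

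Let $O$ be the union of all sets $W$ obtained in this way, and let $N$ be the set of points of $O$ at which $d$ is Fréchet differentiable. We have shown that $N$ is dense in $U$. It is a $G_\delta$ set, because the points of Fréchet differentiability of a continuous concave function form a $G_\delta$ set [18, Section 1]. By Lemma 2.3 and Proposition 3.1(b), at each point of $N$ the primal problem is well-posed and $p=d$. Continuity gives $p=d$ on $U$. □

If $\phi$ is supercoercive in $x$, then $d$ is finite on $X'$ by (3.3). For such an admissible $\phi$ on a space with the RNP, both (1.2) and (1.3) are therefore equivalent to solvability of the dual problem for every $x^*\in X'$. We spell this out for constrained problems.

**Corollary 3.2** ***(Stable Exact Penalization)*** *Let $X$ have the RNP. Let $F:X\to\mathbb R\cup\{+\infty\}$ be lower semi-continuous and bounded below, with $F(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$. Let $A:X\to Y$ be a continuous, possibly nonlinear, mapping, and let $K\subset Y$ be a closed set that meets $A(\operatorname{dom}F)$. Put $F_r(x)=F(x)+r\operatorname{dist}(A(x),K)$. Then (i)–(iii) are equivalent:*

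(i) *For each $x^*\in X'$ there is $r\ge0$ with $\inf\{F(x)+x^*(x)\mid A(x)\in K\}=\inf_X(F_r+x^*)$.*

(ii) $\bigcup_{r\ge0}\operatorname{Epi}F_r^*$ *is weak\* closed.*

(iii) *For each $x^*\in X'$, the function $r\mapsto\inf_X(F_r+x^*)$ is eventually constant.*

*Proof.* Take $\omega=\|\cdot\|$ and $\phi(x,y)=F(x)+\delta_K(A(x)+y)$, where $\delta_K$ is the indicator function of $K$. Then $\phi$ is admissible and supercoercive in $x$. Moreover,

$$L(x^*,0,r)=\inf_X(F_r+x^*),\qquad L(x^*,v,r)\le L(x^*,0,r+\|v\|).$$

So (i) is (1.2), the set in (ii) is $E$, and (iii) says that every dual problem has a solution. Theorems 3.1 and 3.2 complete the proof. □

We close the section with three examples. In each of them $Y=\mathbb R$ and $\omega=|\cdot|$.

**Example 3.1** *Closedness of $E_0$ does not imply (1.1).* Let $X=\mathbb R$, $\phi(0,\pm1)=0$, $\phi(0,0)=1$, and $\phi=+\infty$ elsewhere. Then $\phi^*(u,v)=|v|$, so $E_0=\mathbb R\times\mathbb R_+$ is closed. The two sides of (1.1) are $1$ and $0$. In contrast, (1.2) holds with $(v,r)=(0,1)$.

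**Example 3.2** *Condition (C1) cannot be omitted.* Let $X=\mathbb R$ and $\phi(x,y)=\exp(-x^2y^2)$. Then $L(x^*,v,r)=-\infty$ for $x^*\ne0$. The points $(k^2,1/k)$ show that $L(0,v,r)\le0=L(0,0,0)$. Thus $E=\{0\}\times\mathbb R_+$ is closed, while $d(0)=0$ and $p(0)=1$.

**Example 3.3** *The closure of $E$ need not be $\operatorname{Epi}f^*$, even under (C1) and (C2).* Let $X=\ell_2$, with unit vectors $e_k$. Put $\phi(e_k,1/k)=0$ for $k\ge1$, $\phi(0,0)=1$, and $\phi=+\infty$ elsewhere. This function is admissible and has bounded domain. We have $p(x^*)=1$ and

$$L(x^*,v,r)=\inf_k\{x^*(e_k)+(r-v)/k\}.$$

As $x^*(e_k)\to0$, it follows that $d(x^*)=0$ for all $x^*$. Therefore $\operatorname{cl}E=X'\times[0,+\infty)$, whereas $\operatorname{Epi}f^*=X'\times[-1,+\infty)$.

The dual problem has a solution for every finitely supported $x^*$, but not when $x^*(e_k)=-k^{-2/3}$. So in Theorem 3.2, attainment on a dense subset of $U$ would not suffice.

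## 4 Duality and the Radon–Nikodým Property

We now show that the RNP is exactly the property of $X$ that makes closedness sufficient for problems with bounded domain. The use of separated finite subsets of a nondentable set goes back to Huff and Morris [17]. The following lemma is a variant of their construction.

**Lemma 4.1** *If $X$ fails the RNP, then there are a bounded closed convex set $K\subset X$, a number $\delta>0$ and nonempty finite sets $D_k\subset K$ such that $\operatorname{dist}(D_j,D_k)>\delta$ for $j\ne k$ and*

$$\lim_{k\to\infty}\min_{D_k}x^*=\inf_Kx^*,\qquad\forall x^*\in X'.\tag{4.1}$$

*Proof.* Choose a nonempty separable bounded closed convex set $K$ and $\delta>0$ such that all slices of $K$ have diameter greater than $4\delta$.

We claim that no slice $\{x\in K\mid u(x)>\alpha\}$ is covered by finitely many closed balls $B_i$ of radius $\delta$. Suppose otherwise, and let $\widetilde K$ and $\widetilde B_i$ be the weak* closures in $X''$. The set $T=\{z\in\widetilde K\mid z(u)>\alpha\}$ is covered by the sets $\widetilde B_i$. By the Krein–Milman theorem, it contains an extreme point $z_0$ of $\widetilde K$. Remove from $T$ those $\widetilde B_i$ that do not contain $z_0$. What remains is a relative weak* neighborhood of $z_0$, all of whose points are within $2\delta$ of $z_0$. By Choquet's lemma, an extreme point of a compact convex set has a neighborhood base of open slices. So this neighborhood contains a weak* open slice of $\widetilde K$. Its intersection with $K$ is a slice of $K$ of diameter at most $4\delta$, a contradiction.

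By the claim and the separation theorem, $K$ is the closed convex hull of $\{x\in K\mid\operatorname{dist}(x,D)>\delta\}$ for every finite set $D$. Let $(a_i)$ be dense in $K$. We can then choose finite sets $D_k\subset K$ inductively, at distance greater than $\delta$ from the earlier ones, so that $\operatorname{dist}(a_i,\operatorname{co}D_k)<1/k$ for $i\le k$. Hence $\min_{D_k}x^*\le x^*(a_i)+\|x^*\|/k$ for $i\le k$, which gives (4.1). □

**Theorem 4.1** ***(Characterization of the RNP)*** *Fix a Banach space $Y\ne\{0\}$ and an augmenting function $\omega$. For a Banach space $X$, statements (i) and (ii) are equivalent:*

(i) *$X$ has the RNP.*

(ii) *Condition (1.3) implies (1.2) for every admissible $\phi$ with bounded domain.*

*If $X$ fails the RNP, there is an admissible $\phi\ge0$ with bounded domain such that $E=E_0$ is weak\* closed and $p(x^*)=d(x^*)+1$ for every $x^*\in X'$.*

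*Proof.* Theorem 3.1 gives (i) $\Longrightarrow$ (ii), so it suffices to prove the last assertion. Take $K$ and $D_k$ from Lemma 4.1, fix $b\in Y\setminus\{0\}$, and put $\Gamma=\bigcup_k(D_k\times\{b/k\})$. This set is closed, because the sets $D_k$ are finite and uniformly separated. Define

$$\phi=0\ \text{ on }\Gamma,\qquad\phi=1\ \text{ on }K\times\{0\},\qquad\phi=+\infty\ \text{ elsewhere}.$$

Then $\phi$ is admissible and $p(x^*)=1+\inf_Kx^*$. For all $v\in Y'$ and $r\ge0$, (4.1) gives

$$L(x^*,v,r)\le\lim_k\Big\{\min_{D_k}x^*-v(b/k)+r\omega(b/k)\Big\}=\inf_Kx^*\le L(x^*,0,0).$$

So $d(x^*)=\inf_Kx^*$, and this value is attained at $(v,r)=(0,0)$. Hence $E=E_0$ is the epigraph of the support function of $K$, which is weak* closed. □

The same function shows that (C2) cannot be omitted from Theorem 3.1 or Corollary 3.1. It also shows that the conclusion of Theorem 3.2 can fail in every space without the RNP.

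In such spaces one can still obtain a pure closedness criterion by admitting more perturbations. Let $H$ be the closed cone of convex functions in $\operatorname{Lip}_0(X)$, and let

$$E_H=\{(h,\alpha)\in H\times\mathbb R\mid L(h,v,r)\ge-\alpha\text{ for some }v\in Y',\ r\ge0\}.$$

For $x^*\in X'$, we have $(x^*,\alpha)\in E_H$ if and only if $(-x^*,\alpha)\in E$. The topology of pointwise convergence on $H$ induces the weak* topology on $X'$.

**Theorem 4.2** ***(Stability under Convex Lipschitz Perturbations)*** *For arbitrary Banach spaces $X$, $Y$ and an admissible function $\phi$, statements (i)–(iii) are equivalent:*

(i) $\displaystyle\inf_{x\in X}\{\phi(x,0)+h(x)\}=\max_{v\in Y',\,r\ge0}L(h,v,r),\quad\forall h\in H.$

(ii) *$E_H$ is closed in $H\times\mathbb R$ when $H$ carries the topology of pointwise convergence.*

(iii) *If $(h_k,\alpha_k)\in E_H$, $\sup_k\|h_k\|<\infty$, $\alpha_k\to\alpha\in\mathbb R$, and $h_k\to h$ uniformly on bounded sets, then $(h,\alpha)\in E_H$.*

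*Proof.* [(i) $\Longrightarrow$ (ii) $\Longrightarrow$ (iii)]. Under (i), $E_H$ consists of the pairs $(h,\alpha)$ with $f(x)+h(x)+\alpha\ge0$ for all $x$. This gives (ii), and (iii) is a special case of (ii).

[(iii) $\Longrightarrow$ (i)]. Taking a constant sequence $(h_k)$ in (iii) shows that $d$ is attained at every point of $H$ where it is finite. Fix $h\in H$. If $p(h)=-\infty$ there is nothing to prove, so let $p(h)$ be finite. Choose $u_0$, $v_0$, $r_0$ and $c$ such that $\phi_{r_0}(x,y)\ge u_0(x)+v_0(y)-c$ on $X\times Y$. Put

$$\ell=\|h\|+\|u_0\|+1,\qquad h_k(x)=h(x)+\ell\max\{\|x\|-k,0\},\quad k\ge1.$$

Then $h_k\in H$, and $L(h_k+z,v_0,r_0)\ge-c-\ell k$ for all $z\in\operatorname{Lip}_0(X)$ with $\|z\|\le1$. So $d$ and $p$ are finite and continuous near $h_k$.

We claim that $d(h_k)=p(h_k)$. Otherwise there is a relatively open neighborhood $U$ of $h_k$ in $H$ on which $d$ is finite and continuous and $d<p$. Take $W$ and $\psi$ from Proposition 3.1, with $Z=H$. Choose $h'\in W$ and $\eta>0$ such that $W$ contains all points of $H$ within distance $2\eta$ of $h'$.

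The lower semi-continuous hull $\Psi$ of $\psi+h'$ is proper and bounded below by $d(h')$. Ekeland's variational principle [12] (see also [13]) gives a point $a\in\operatorname{dom}\Psi$ with $\Psi(x)+\eta\|x-a\|\ge\Psi(a)$ for all $x$. The function $h''=h'+2\eta(\|\cdot-a\|-\|a\|)$ belongs to $W$, and

$$\psi(x)+h''(x)\ge\Psi(a)-2\eta\|a\|+\eta\|x-a\|,\qquad\forall x\in X.$$

By the definition of $\Psi(a)$, the infimum of the left side is $\Psi(a)-2\eta\|a\|$. Thus every minimizing sequence of $\psi+h''$ converges to $a$. Proposition 3.1(b) gives $d(h'')=p(h'')$, contrary to the choice of $U$. This proves the claim.

Now $d(h_k)=p(h_k)\ge p(h)$ and $d(h_k)$ is attained, so $(h_k,-p(h))\in E_H$. The sequence $(h_k)$ is bounded in $\operatorname{Lip}_0(X)$ and eventually equals $h$ on each bounded set. By (iii), $(h,-p(h))\in E_H$, which is the equality in (i). □
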